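# EFFICIENT ESTIMATION OF THE EXACT QUANTILE FOR FUNCTIONAL DATA, AND ITS ENTROPY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simultaneous confidence region for a functional mean is calibrated by a quantile of the supremum of a Gaussian field with unknown correlation. The plug-in estimate of this quantile from $n$ trajectories is shown to be root-$n$ asymptotically normal and nonparametrically efficient, with no nondegeneracy condition on the covariance, in three settings. In the first, the scores satisfy a Cheeger inequality and the metric entropy is $O(\epsilon^{-a})$ with $a<1$. In the second, the scores have bounded fourth moments and the principal components decay fast enough. In the third, the trajectories are Gaussian and merely continuous. The exponent $a=1$ is a threshold. For $1<a<2$ and sub-Gaussian scores satisfying the Cheeger inequality, the minimax rate is $n^{1/2-1/a}$ up to a factor $\log^2n$, and the plug-in estimate attains it up to that factor.

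*Key words and phrases:* Cheeger inequality; Efficiency; Exact quantile; Functional data; Metric entropy; Multiplier bootstrap

## 1. Introduction

Simultaneous confidence regions (SCRs) are the standard tool for uniform inference on the mean of functional data, see Degras (2011), Cao et al. (2012) and Dette et al. (2020). Such a region is calibrated by one number, the exact quantile $Q$ of a Gaussian supremum. Over a multi-dimensional domain, Hu and Yang (to appear) obtained the existence of $Q$ from Yang (2025a, 2025b) and proved that its plug-in estimate is consistent. Their result leaves open how large the error is, how it is distributed, and whether another estimate could do better.

There is a large literature on related error bounds for maxima of $p$ variables. The Gaussian comparison inequality of Chernozhukov et al. (2015) is the tool used by Hu and Yang. Rates close to $n^{-1/2}$ were obtained by Lopes et al. (2020) under variance decay, by Fang et al. (2023) under local nondegeneracy, and by Lopes and Masini (2026) and Chernozhukov et al. (2026) for unrestricted covariance. These bounds carry a power of $\log p$ or a small power of $n$, and they give no limit law for the estimated quantile. The closest expansion appears to be that of Koike (2024), whose constants involve the inverse of the smallest covariance eigenvalue. That eigenvalue tends to zero when a continuous field is sampled on finer grids. For efficiency of bootstrap estimates in finite dimension see Beran (1982), and for smooth functionals of covariance operators see Koltchinskii (2021).

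The ordinary delta method does not apply. Changing the correlation of two variables from $1$ to $1-\Delta$ moves the quantile of their maximum by order $\Delta^{1/2}$, so $Q$ is not even Lipschitz in the uniform norm of the covariance. Moreover, the sample covariance has rank below $n$, so for a field of infinite rank the estimated Gaussian law is singular with respect to the true one.

Let $\eta_1,\ldots,\eta_n$ be i.i.d. copies of a continuous process on $[0,1]^D$ with continuous covariance $G$, $G(x,x)>0$, and Karhunen-Loève expansion
$$\eta(x)=m(x)+\sum_{k\ge1}\xi_k\phi_k(x).\tag{1.1}$$
The scores $\xi=(\xi_k)$ are uncorrelated, with mean 0 and variance 1. They need not be independent. If the rank is finite, $\xi$ is padded with independent normal scores for which $\phi_k=0$.

Theorems 1 and 2 give the limit law and the efficiency of the plug-in quantile in the three settings of the abstract. The first covers every Hölder continuous covariance, provided the scores satisfy a Cheeger inequality. Theorems 3 and 4 show that, for such scores, root-$n$ estimation breaks down beyond entropy exponent 1. This happens well before the exponent 2 up to which the entropy condition guarantees a continuous Gaussian limit.

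The proof treats fluctuation and bias separately. A Bessel inequality on the boundary of a Gaussian polyhedron controls the fluctuation without any entropy rate. Stein's method, applied to each link of a chaining decomposition, controls the bias. It produces Dudley's entropy sum without the square root, which is the source of the threshold.

Section 2 defines the estimator, Section 3 states the results, and Section 4 treats the computable version. All proofs are in the Supplementary Material.

## 2. Estimator of the exact quantile

Let $\theta_x=G(x,x)^{-1/2}(\phi_k(x))_{k\ge1}$, a unit vector of $\ell_2$. Put $T=\{\pm\theta_x\}$ for two-sided SCRs and $T=\{\theta_x\}$ for one-sided SCRs, with $x$ ranging over $[0,1]^D$. All results hold for both choices. For a sequence $Z$ of i.i.d. $N(0,1)$ variables, let
$$M(Z)=\sup_{\theta\in T}\langle\theta,Z\rangle,\qquad F(t)=\mathbb P\{M(Z)\le t\}.$$
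Under each set of hypotheses below, the processes indexed by $T$ have continuous versions, and these are used throughout. Fix $\alpha\in(0,1/2)$. The exact quantile $Q>0$ solves $F(Q)=1-\alpha$.

Let $\widehat G$ be the sample covariance of $\eta_1,\ldots,\eta_n$, with divisor $n$. The estimate $\widehat Q$ is the same quantile for the Gaussian field whose correlation is that of $\widehat G$. Explicitly, let $\xi_i$ be the score sequence of $\eta_i$, let $g=(g_1,\ldots,g_n)$ be standard normal and independent of the data, and put
$$S^\circ=n^{-1/2}\sum_{i}g_i(\xi_i-\bar\xi),\qquad\widehat\sigma^2(\theta)=n^{-1}\sum_i\langle\theta,\xi_i-\bar\xi\rangle^2.$$
With $\mathbb P_*$ and $\mathbb E_*$ conditional on the data, $\widehat Q$ is the $(1-\alpha)$-quantile of
$$\widehat F(t)=\mathbb P_*\{\langle\theta,S^\circ\rangle\le t\widehat\sigma(\theta)\ \text{for all }\theta\in T\}.\tag{2.1}$$
Thus $\widehat Q$ is also the Gaussian multiplier bootstrap critical value.

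## 3. Asymptotic results

### 3.1 Assumptions

Write $|\cdot|$ for Euclidean and $\ell_2$ norms, $\|\cdot\|_p$ for $L^p$ norms, and $N(\epsilon)$ for the smallest size of an $\epsilon$-net of $T$ in $\ell_2$. Let $K\ge1$. Each theorem uses only some of the following.

(A1) $\log N(\epsilon)\le K\epsilon^{-a}$ for all $\epsilon>0$, where $a\in(0,2)$.

(A2) For all orthonormal $h_1,\ldots,h_d\in\ell_2$, the vector $Y=(\langle h_j,\xi\rangle)_{j\le d}$ has a density and satisfies Cheeger's inequality $\mathbb E|u(Y)-\mathbb Eu(Y)|\le K\,\mathbb E|\nabla u(Y)|$ for Lipschitz $u$.

(A3) $\|\langle h,\xi\rangle\|_p\le K\sqrt p\,|h|$ for all $h\in\ell_2$ and $p\ge2$.

(A4) $\sup_k\mathbb E\xi_k^4<\infty$ and $\sum_k\sqrt k\,\|\phi_k\|_\infty<\infty$.

**Remark 1.** A Hölder continuous covariance satisfies (A1) for every $a>0$. This includes all the fields considered by Hu and Yang.

**Remark 2.** By Bobkov and Houdré (1997), (A2) holds if $\eta-m$ is a series in independent standardized variables that satisfy the one-dimensional inequality with a common constant. All log-concave laws qualify, including the normal, uniform and Laplace laws. Dependent examples arise by multiplying the joint law by any density bounded away from zero and infinity. Assumption (A4) instead allows discrete, heavy-tailed and arbitrarily dependent scores.

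### 3.2 Error decomposition

The error has one part from estimating the covariance at fixed thresholds and another from the estimated thresholds $t\widehat\sigma$. For $b\in C(T)$, let $\Psi(b)=\mathbb P\{\langle\theta,Z\rangle\le b(\theta)\text{ for all }\theta\}$.

**Proposition 1.** *If $\theta\mapsto\langle\theta,Z\rangle$ is continuous, there is a finite positive measure $\nu$ on $T$ such that, for every $v\in C(T)$,*
$$\Psi(Q+hv)=1-\alpha+h\int v\,d\nu+o(h),\qquad h\to0.$$
*Moreover, $\nu(T)=F'(Q)>0$.*

Define
$$H_{kl}=\mathbb E\big[1\{M(Z)\le Q\}(Z_kZ_l-\delta_{kl})\big],\qquad\psi(\xi)=\frac12\sum_{k,l}H_{kl}(\xi_k\xi_l-\delta_{kl}),$$
$$\ell(\xi)=-\frac1{F'(Q)}\Big\{\psi(\xi)+\frac Q2\int(\langle\theta,\xi\rangle^2-1)\,d\nu(\theta)\Big\}.\tag{3.1}$$

**Theorem 1.** *Suppose that one of the following holds:*

*(i) (A1) with $a<1$, and (A2);*

*(ii) (A4);*

*(iii) $\eta$ is Gaussian.*

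*Then the square partial sums defining $\psi$ converge in $L^2$, $\varsigma^2=\mathbb E\ell^2<\infty$, and*
$$\sqrt n(\widehat Q-Q)=n^{-1/2}\sum_{i=1}^n\ell(\xi_i)+o_p(1)\to_dN(0,\varsigma^2).$$
*Furthermore, $\sup_x|\widehat G(x,x)^{1/2}\widehat Q-G(x,x)^{1/2}Q|=O_p(n^{-1/2})$.*

The variance can be zero, as it is for a field of rank one. The next theorem shows that no regular estimator has a smaller one.

**Theorem 2.** *Assume (i), (ii) or (iii). Let $u$ be a bounded centered function of $\eta$, and let $Q_t$ be the exact quantile under the law $(1+tu)\,d\mathbb P$. Then*
$$Q_t=Q+t\,\mathbb E(u\ell)+o(t),\qquad t\to0.$$
*Hence $\ell$ is the efficient influence function in the nonparametric model, and $\widehat Q$ is regular and efficient.*

### 3.3 The entropy threshold

Let $\mathcal P(a,K)$ be the class of laws (1.1) satisfying (A1)-(A3).

**Theorem 3.** *For $1\le a<2$, as $n\to\infty$,*
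$$\sup_{\mathcal P(a,K)}\mathbb P\big(|\widehat Q-Q|>n^{1/2-1/a}\log^2n\big)\to0.$$

**Theorem 4.** *There is an absolute constant $K_0$ such that, for $K\ge K_0$ and $1\le a<2$,*
$$\liminf_{n\to\infty}\ \inf_{\check Q}\ \sup_{\mathcal P(a,K)}\mathbb P\big(|\check Q-Q|\ge n^{1/2-1/a}\big)\ge\frac12,$$
*where the infimum is over all estimators based on $n$ completely observed trajectories.*

Thus for $a>1$ no method is root-$n$ consistent uniformly over $\mathcal P(a,K)$. By contrast, case (iii) of Theorem 1 needs no entropy condition.

## 4. Implementation

In practice each $\eta_i$ is replaced by a reconstruction $\widehat\eta_i$, such as a tensor product spline, and the supremum by a maximum over a grid. The quantile is then computed from $B$ simulated maxima. Let $\widehat Q_B$ be the $\lceil B(1-\alpha)\rceil$-th smallest of them, as in the procedure of Hu and Yang.

**Corollary 1.** *Assume (i), (ii) or (iii), together with the following:*

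- *for some $\mu\in(0,1]$, the $\mu$-Hölder seminorm of $\eta-m$ has a finite second moment;*
- *the grid has mesh at most $n^{-1/\mu}$ and polynomially many points;*
- *$\max_i\|\widehat\eta_i-\eta_i\|_\infty=o_p(n^{-1/2}/\log n)$.*

*If $n/B\to\kappa\in[0,\infty)$, then*
$$\sqrt n(\widehat Q_B-Q)\to_dN\Big(0,\ \varsigma^2+\frac{\kappa\,\alpha(1-\alpha)}{F'(Q)^2}\Big).$$

The reconstruction condition requires denser sampling of each trajectory than mere consistency does. Under it, the computed quantile attains the efficient variance exactly when $\kappa=0$.

## 5. Concluding remarks

Under (i), (ii) or (iii), the critical value of an SCR is a regular parameter with the explicit influence function (3.1), however degenerate the covariance may be. Two questions are not settled. There is a logarithmic gap between Theorems 3 and 4, so root-$n$ estimability at $a=1$ is open. Also, Theorem 1 does not cover discrete or heavy-tailed scores when the summability in (A4) fails.

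## Supplementary Material

### S.1 Notation and quoted inequalities

The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $C$ do not depend on $n$, and under (A1)-(A3) they depend only on $a,K,\alpha$. The sequence $Z$ is independent of $g$ and the data, and $\mathbb E_*$ integrates over both $g$ and $Z$. Put
$$S=n^{-1/2}\sum_ig_i\xi_i,\qquad\mathsf Xh=n^{-1/2}(\langle h,\xi_i\rangle)_{i\le n},\qquad V_n(\theta)=\sqrt n(|\mathsf X\theta|^2-1),$$
so that $\langle h,S\rangle=\langle\mathsf Xh,g\rangle$. Write $\|Y\|_T=\sup_T|\langle\theta,Y\rangle|$ and $c_k=\sup_T|\theta_k|$. Let $\Pi_L$ project on the first $L$ coordinates and let $\Pi_L^\perp=I-\Pi_L$. By compactness, $\epsilon_L=\sup_T|\Pi_L^\perp\theta|\to0$. Matrix norms $\|\cdot\|$ are Hilbert-Schmidt, and $\zeta$ denotes a standard normal vector.

**(Q1)** For a bounded centered Gaussian process $Y$, the map $b\mapsto\mathbb P(Y\le b)$ is log-concave (Prékopa (1973)). If all variances are at most $\sigma^2$, then $\mathbb P(|\sup Y-\mathbb E\sup Y|>u\sigma)\le2e^{-u^2/2}$, and $\Phi^{-1}\{\mathbb P(\sup Y\le t)\}-t/\sigma$ is nondecreasing in $t$ (Ledoux and Talagrand (1991)).

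**(Q2)** A product of laws satisfying Cheeger's inequality with constant $K$ satisfies it with constant $CK$. For such a law and a Young function $\Theta$ with $x\Theta'(x)\le q\Theta(x)$, the Orlicz norms satisfy $\|u-\mathrm{med}\,u\|_\Theta\le CKq\|\nabla u\|_\Theta$ (Bobkov and Houdré (1997)). In particular, under (A2), Lipschitz and polynomial functions of finitely many coordinates of the data satisfy
$$\|u-\mathbb Eu\|_p\le Cp\|\nabla u\|_p,\qquad p\ge2.\tag{S.1}$$

**(Q3)** If $Y_i$ are independent centered Hilbert-valued variables with $\|Y_i\|_p\le pb_i$ for all $p\ge2$, then $\|\sum Y_i\|_p\le C\{\sqrt p(\sum b_i^2)^{1/2}+p\max b_i\}$ (Pinelis and Sakhanenko (1986)).

**(Q4)** Write $w(V)=\mathbb E\sup_{v\in V}|\langle v,\zeta\rangle|$. Under (A3), $\mathbb E\sup_{h\in V}\big||\mathsf Xh|-|h|\big|\le Cn^{-1/2}w(V)$. For a standard Gaussian matrix $\mathsf G$, $\mathbb E\sup_{v\in V',h\in V}|\langle v,\mathsf Gh\rangle|\le Cw(V')w(V)$. See Theorems 9.1.1 and 8.7.1 of Vershynin (2018).

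Finally, Bessel's inequality for Hermite polynomials gives
$$\|\mathbb E[u(\zeta)(\zeta\zeta^\top-I)]\|\le\sqrt2\,\|u\|_2.\tag{S.2}$$

### S.2 Gaussian polyhedra

Let $a_1,\ldots,a_p\in\mathbb R^q$ satisfy $|a_j|\ge1/2$, and put $\Lambda=1+\mathbb E\max_j|\langle a_j,\zeta\rangle|$. Let $P_b=\{z:\langle a_j,z\rangle\le b_j,\ j\le p\}$ have facets $\mathcal F_j$, with coinciding facets counted once. Let $\lambda$ be the measure on $\partial P_b$ whose surface density on $\mathcal F_j$ is the normal density divided by $|a_j|$.

**Lemma S.1.** *For all $b$ and $y$, $\int e^{\langle y,z\rangle}d\lambda\le4\Lambda e^{|y|^2/2}$. Consequently:*

*(a) $|\mathbb P(\zeta\in P_b)-\mathbb P(\zeta\in P_{b'})|\le4\Lambda\max_j|b_j-b_j'|$.*

*(b) For vectors $v_j$ in a Hilbert space, $\|\sum_j\int_{\mathcal F_j}z\otimes v_j\,d\lambda\|\le C\{\Lambda\,\lambda(\partial P_b)\}^{1/2}\max_j|v_j|$.*

*(c) For a union $\mathcal F$ of facets, $|\int_{\mathcal F}z\,d\lambda|\le\lambda(\mathcal F)[2\log\{4\Lambda/\lambda(\mathcal F)\}]^{1/2}$.*

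*Proof.* The case $y=0$ uses the argument of Nazarov (2003). Put $u_j=a_j/|a_j|$ and $\beta_j=b_j/|a_j|$. The sets $R_j=\mathcal F_j+(0,\infty)u_j$ are disjoint up to null sets, and
$$|a_j|\lambda(\mathcal F_j)=\frac{\varphi(\beta_j)}{1-\Phi(\beta_j)}\mathbb P(\zeta\in R_j)\le(1+\beta_j^+)\mathbb P(\zeta\in R_j).$$
On $R_j$ one has $\beta_j\le\langle u_j,\zeta\rangle$. Summing gives $\lambda(\partial P_b)\le4\Lambda$. General $y$ follows by translating the polyhedron.

Part (a) follows from monotonicity in $b$ and the coarea formula. The exponential bound gives $\int\langle y,z\rangle^2d\lambda\le C\Lambda|y|^2$. Thus the map $u\mapsto\int zu\,d\lambda$ from $L^2(\lambda)$ to $\mathbb R^q$ has squared norm at most $C\Lambda$. Applying it to each coordinate of $v_j$ and summing proves (b). For (c), apply Jensen's inequality on $\mathcal F$ with $y$ equal to the barycenter of $\mathcal F$. ∎

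Part (a) extends to separable processes by monotone limits. Now let $Y,Y'$ be jointly Gaussian centered processes. Suppose that $Y$ has standard deviations at least $1/2$ and that $\mathbb E\sup|Y-Y'|\le\delta$. Then $Y-Y'$ has standard deviations at most $2\delta$. So (a) and (Q1) give, for every $b$,
$$\mathbb P(\{Y\le b\}\triangle\{Y'\le b\})\le C(1+\mathbb E\sup|Y|)\,\delta\log^{1/2}(e+1/\delta).\tag{S.3}$$

### S.3 Proof of Proposition 1

The representation below is a form of the monotone density formula of Ylvisaker (1968) and Chernozhukov et al. (2015).

First let $T$ be finite. For $\theta\in T$ put
$$Z^\theta=Z-\langle\theta,Z\rangle\theta,\qquad R_\theta=\max_{\theta'\ne\theta}\frac{2\langle\theta',Z^\theta\rangle}{|\theta'-\theta|^2}.$$
Then $R_\theta$ is independent of $\langle\theta,Z\rangle$, and $\theta$ is the maximizer $J$ exactly when $\langle\theta,Z\rangle>R_\theta$. Let $\mu=\sum_\theta\delta_\theta\otimes\mathcal L(R_\theta)$. Then $(J,R_J,M)$ has law $1\{t>r\}\mu(d\theta,dr)\varphi(t)dt$, and
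$$\langle\theta',Z\rangle\le M-(M-R_J)|\theta'-J|^2/2\quad\text{for all }\theta'\in T.\tag{S.4}$$
Put $I(b)=\mathbb P\{M\le b(J)\}=\int[\Phi\{b(\theta)\}-\Phi(r)]_+d\mu$.

Given $v\in C(T)$ and $\epsilon>0$, choose $c$ such that $|v(\theta)-v(\theta')|\le\epsilon+c|\theta-\theta'|^2/2$. Let $h>0$ and suppose $M\le Q+hv(J)-h\epsilon$. All constraints $\langle\theta,Z\rangle\le Q+hv(\theta)$ then hold if $M-R_J\ge hc$, by (S.4). They also hold if $M\le Q-h\|v\|_\infty$. Therefore
$$I(Q+hv-h\epsilon)-h\|v\|_\infty\,\mu\{|r-Q|\le h(c+\|v\|_\infty)\}\le\Psi(Q+hv)\le I(Q+hv).\tag{S.5}$$

For general $T$, use increasing finite subsets with dense union, and the same $c$ for all of them. Since $\mu\{r\le t\}\le1/\{1-\Phi(t)\}$, a subsequence of the measures converges vaguely on $T\times[-\infty,\infty)$. Both (S.5) and the identity $F(t)=I(t)$ pass to the limit.

The right derivative of $F$ at $Q$ exceeds the left derivative by $\varphi(Q)\mu\{r=Q\}$. Log-concavity forces this quantity to vanish. Dividing (S.5) by $h$ after subtracting $F(Q)$, and letting $h\downarrow0$ and then $\epsilon\downarrow0$, proves the expansion with $\nu=\varphi(Q)\mu(\cdot\times[-\infty,Q))$. For negative $h$, replace $v$ by $-v$. Finally, $F'(Q)\ge\varphi\{\Phi^{-1}(1-\alpha)\}$ by (Q1). ∎

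**Lemma S.2.** *Let $\Psi_n$ be random nondecreasing log-concave functions on $C(T)$ with $\Psi_n(b)\to_p\Psi(b)$ for every $b$. If $h_n\downarrow0$ and $v_n$ is tight in $C(T)$, then*
$$\Psi_n(Q+h_nv_n)-\Psi_n(Q)=h_n\int v_n\,d\nu+o_p(h_n).$$

*Proof.* Fix $v$. By concavity, the difference quotient of $h\mapsto\log\Psi_n(Q+hv)$ over $[0,h_n]$ lies between those over $[0,h]$ and $[-h,0]$ whenever $h_n<h$. Let $n\to\infty$ and then $h\downarrow0$, and use Proposition 1. For tight $v_n$, with high probability $v-\epsilon\le v_n\le v+\epsilon$ for some $v$ in a fixed finite set. Monotonicity completes the proof. ∎

### S.4 Chaining estimates

**Lemma S.3.** *Assume the hypotheses of Theorem 1 or Theorem 3.*

*(a) $\mathbb E\|S\|_T+\mathbb E\|Z\|_T\le C$, and $\sup_n\mathbb E(\|\Pi_L^\perp S\|_T+\|\Pi_L^\perp Z\|_T)\to0$ as $L\to\infty$.*

*(b) There are finite sets $T_n\subset T$ and maps $\pi:T\to T_n$, equal to the identity on $T_n$, such that $\mathbb E\sup_T|\langle\theta-\pi\theta,Y\rangle|\le C\delta_n$ for $Y=S,Z$. Here $\delta_n=n^{-1/2-c}$ with some $c>0$ for Theorem 1, and $\delta_n=n^{1/2-1/a}\log n$ for Theorem 3.*

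*(c) For Theorem 1, the processes $\sqrt n\langle\cdot,\bar\xi\rangle$ and $V_n$ are tight in $C(T)$. For Theorem 3, $\mathbb E\|\bar\xi\|_T+\mathbb E\sup_T\big||\mathsf X\theta|-1\big|\le Cn^{-1/2}$.*

*Proof.* *Under (A1).* For $l\ge0$ take a net $\mathcal N_l$ of radius $\rho_l=(K2^{-l})^{1/a}$ and size at most $e^{2^l}$, with nearest point map $\pi_l$. Define the links $h_0=\pi_0$ and $h_l=\pi_l-\pi_{l-1}$. The link $h_l$ takes at most $e^{2^{l+1}}$ values, and
$$|h_l|\le C\rho_l,\qquad|\Pi_L^\perp h_l|\le C\min(\rho_l,\epsilon_L).$$
The maximum of that many variables has $L^2$ norm at most $e$ times their largest $L^{2^{l+1}}$ norm.

By (S.1), $\|\langle h,\xi\rangle\|_p\le Cp|h|$. Apply (Q3) conditionally on $g$. For the values $h$ of $h_l$ or of $\Pi_L^\perp h_l$, this gives
$$\mathbb E\max_h|\langle h,S\rangle|\le C\max|h|\,\{2^{l/2}+2^l(\log n/n)^{1/2}\}.$$
The same bound holds for $Z$ and $\sqrt n\bar\xi$, and the second term is absent under (A3). Summing over $l$ gives (a) and the claims on $\bar\xi$. It also gives (b) with
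$$T_n=\mathcal N_{l_n},\qquad2^{l_n}\le n/\log^2n<2^{l_n+1}.$$
The last claim in (c) is (Q4).

In case (i), $|\mathsf Xh|$ is $n^{-1/2}|h|$-Lipschitz in the data, and $V_n(\theta)$ has gradient $2\mathsf X\theta\otimes\theta$. So (S.1) gives
$$\|\mathsf Xh\|_p\le C(1+p/\sqrt n)|h|,\qquad\|V_n(\theta)-V_n(\theta')\|_p\le Cp(1+p/\sqrt n)|\theta-\theta'|.$$
Chain $V_n$ up to the level $l^*$ with $2^{l^*}\asymp\sqrt n$. Level $l$ contributes $C2^l\rho_l$, which is summable. Beyond $l^*$,
$$\mathbb E\sup_T|\mathsf X(\theta-\pi_{l^*}\theta)|\le C\sum_{l>l^*}\rho_l(1+2^l/\sqrt n)=O(n^{-1/(2a)})=o(n^{-1/2}).$$
Hence $V_n$ is asymptotically equicontinuous, and so tight.

*Case (ii).* Put $\Delta_{kl}=n^{-1}\sum_i\xi_{ik}\xi_{il}-\delta_{kl}$, so that $\mathbb E\Delta_{kl}^2\le C/n$. Parts (a) and (c) follow from $\sum c_k<\infty$, the bound $\|Y\|_T\le\sum c_k|Y_k|$, and the identity $V_n(\theta)=\sqrt n\sum\theta_k\theta_l\Delta_{kl}$.

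*Case (iii).* Here $S$ has the law of $n^{-1/2}|g|Z$ and $\sqrt n\bar\xi$ has the law of $Z$. Martingale convergence in $C(T)$ gives (a). With $h=\Pi_L^\perp\theta$,
$$V_n(\theta)=\sqrt n(|\mathsf X\Pi_L\theta|^2-|\Pi_L\theta|^2)+\sqrt n(|\mathsf Xh|^2-|h|^2)+2\sqrt n\langle\mathsf X\Pi_L\theta,\mathsf Xh\rangle.$$
The first term is a quadratic form in $L$ variables with tight coefficients. The other two are uniformly $O_p(\mathbb E\|\Pi_L^\perp Z\|_T)$ by (Q4), where for the last one conditions on $\mathsf X\Pi_L$. This gives (c).

In cases (ii) and (iii), part (b) follows from (a) by taking a fine enough net. ∎

From now on work in the finite-dimensional span of $T_n$ and the coordinate vectors $e_1,\ldots,e_n$. Put
$$P=\{z:\max_{T_n}\langle\theta,z\rangle\le Q\},\qquad\widetilde F_n=\mathbb P_*(S\in P),\qquad F_n=\mathbb P(Z\in P).$$

### S.5 The fluctuation

Assume (A2), which also holds in case (iii). The variables $\min_{T_n}|\mathsf X\theta|$ and $\mathbb E_*\|S\|_{T_n}$ are $n^{-1/2}$-Lipschitz in the data. For the second, the gradient in $\mathsf X$ is $\mathbb E_*[g\otimes\theta^*]$, where $\theta^*$ is the signed maximizer, and Bessel's inequality bounds its norm by 1.

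By (S.1), both variables have variance $O(1/n)$. By Lemma S.3, the first tends to 1 and the second has bounded mean. Composing them with Lipschitz cutoffs gives a function $\chi$ of the data, with values in $[0,1]$, such that
$$\mathbb P(\chi<1)\le C/n,\qquad|\nabla\chi|\le Cn^{-1/2}1\{\chi<1\}\ \text{a.e.},$$
and such that on $\{\chi>0\}$
$$\min_{T_n}|\mathsf X\theta|\ge1/2,\qquad\mathbb E_*\|S\|_{T_n}\le C.\tag{S.6}$$

**Lemma S.4.** *In cases (i) and (iii), and under the hypotheses of Theorem 3, $\mathrm{Var}(\widetilde F_n)\le C/n$. In cases (i) and (iii),*
$$\widetilde F_n-\mathbb E\widetilde F_n=n^{-1}\sum_i\psi(\xi_i)+o_p(n^{-1/2}).$$

*Proof.* The variable $\widetilde F_n$ is the Gaussian measure of the polyhedron $\{g\in\mathbb R^n:\langle\mathsf X\theta,g\rangle\le Q,\ \theta\in T_n\}$. Use the notation of Lemma S.1 for it, and put
$$\mathsf B=\sum_\theta\int_{\mathcal F_\theta}g\otimes\theta\,d\lambda.$$
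On $\{\chi>0\}$, $\widetilde F_n$ is locally Lipschitz in the data. Moving the facets shows that its gradient is $-n^{-1/2}\mathsf B$ almost everywhere. Lemma S.1(b) gives, on $\{\chi>0\}$,
$$\|\mathsf B\|\le C,\qquad\|\mathsf B\Pi_L^\perp\|\le C\epsilon_L,\qquad\|\mathsf B\Pi_L^\perp\mathsf X^\top\|\le C\max_{T_n}|\mathsf X\Pi_L^\perp\theta|\le C\,\mathbb E_*\|\Pi_L^\perp S\|_T.\tag{S.7}$$
Applying (S.1) to $\chi\widetilde F_n$ and using $\mathbb P(\chi<1)\le C/n$ proves the variance bound.

To identify $\mathsf B$, use the divergence theorem:
$$-\mathsf B\mathsf X^\top=\mathbb E_*[1\{S\in P\}(gg^\top-I)].\tag{S.8}$$
Write $\approx$ when the norm of a difference tends to zero in probability as $n\to\infty$ and then $L\to\infty$. Let $\mathsf X_L$ be the restriction of $\mathsf X$ to the first $L$ coordinates. Then $\Sigma_L=\mathsf X_L^\top\mathsf X_L\to_pI_L$, and $O=\mathsf X_L\Sigma_L^{-1/2}$ has orthonormal columns. Define the $L\times L$ matrices
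$$H_L(\Sigma)=\mathbb E[1\{M(\Sigma^{1/2}\zeta)\le Q\}(\zeta\zeta^\top-I_L)],\qquad H_L=H_L(I_L).$$
The map $H_L(\cdot)$ is continuous at $I_L$, and $\|H_L-H\|\to0$ by (S.2) and (S.3).

By (S.2), (S.3) and Lemma S.3, the indicator in (S.8) may be replaced by $1\{M(\Pi_LS)\le Q\}$ up to $\approx$. Since $\Pi_LS=\Sigma_L^{1/2}O^\top g$,
$$-\mathsf B\mathsf X^\top\approx OH_L(\Sigma_L)O^\top\approx\mathsf X_LH_L\mathsf X_L^\top.$$
By (S.7), $\mathsf B\mathsf X^\top\approx\mathsf B\Pi_L\mathsf X_L^\top$. Multiplying on the right by $\mathsf X_L\Sigma_L^{-1}$ and using (S.7) again gives $\mathsf B\approx-\mathsf X_LH_L$.

Put $\psi_L(\xi)=(\xi^\top H_L\xi-\mathrm{tr}H_L)/2$. The gradient of $n^{-1}\sum\psi_L(\xi_i)$ is $n^{-1/2}\mathsf X_LH_L$. Hence (S.1) yields
$$n\,\mathrm{Var}\Big\{\chi\widetilde F_n-n^{-1}\sum_i\psi_L(\xi_i)\Big\}\le C\,\mathbb E\|\chi\mathsf B+\mathsf X_LH_L\|^2+C/n.$$
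The right side vanishes in the iterated limit, because $\chi\mathsf B$ is bounded and $\mathbb E\|\mathsf X_LH_L\|^4\le C$. Finally, (S.1) gives $\mathrm{Var}(\xi^\top A\xi)\le C\|A\|^2$ for finite symmetric matrices $A$. So the series for $\psi$ converges and $\psi_L\to\psi$ in $L^2$. ∎

### S.6 The bias

For $s\in[0,1)$ put $\sigma=\sqrt{1-s}$ and $U(y)=\mathbb P(y+\sigma Z\in P)$. Let $f_\theta(y)$ be the integral of the $N(y,\sigma^2I)$ density over the facet of $P$ with normal $\theta$, and let $f=\sum_\theta f_\theta$. As in Fang et al. (2023), the divergence theorem gives $\nabla U=-\sum_\theta\theta f_\theta$.

Apply Lemma S.1 to $(P-y)/\sigma$. For any partial sum $f_{\mathcal F}$ of the $f_\theta$, it gives
$$f\le C/\sigma,\qquad|\nabla\partial_kU|\le Cc_k\sigma^{-3/2}f^{1/2},\qquad|\nabla f_{\mathcal F}|\le\sigma^{-1}f_{\mathcal F}[2\log\{C/(\sigma f_{\mathcal F})\}]^{1/2}.\tag{S.9}$$
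Also, $f(y)$ is the density at $Q$ of $\max_{T_n}\langle\theta,y+\sigma Z\rangle$. Given the data, $\sqrt sS+\sigma Z$ is Gaussian. So Lemma S.1(a) and Fatou's lemma give
$$\mathbb E_*f(\sqrt sS)\le C\quad\text{whenever (S.6) holds}.\tag{S.10}$$

**Lemma S.5.** *In case (i), $\mathbb E\widetilde F_n-F_n=o(n^{-1/2})$. Under the hypotheses of Theorem 3, $|\mathbb E\widetilde F_n-F_n|\le Cn^{1/2-1/a}\log n$.*

*Proof.* *Step 1: directional Stein kernels.* This step is an Orlicz version of the duality argument of Courtade et al. (2019). Let $\Theta(x)=(1+x)\log(1+x)-x$, whose conjugate is $e^x-x-1$. By (Q2) and the exponential integrability of $\langle h,\xi\rangle$,
$$|\mathbb E\langle h,\xi\rangle u(\xi)|\le C|h|\,\|\nabla u\|_\Theta$$
for Lipschitz $u$. The Hahn-Banach theorem and Orlicz duality give a vector field $\tau_h$ with
$$\mathbb E\langle h,\xi\rangle u(\xi)=\mathbb E\langle\tau_h(\xi),\nabla u(\xi)\rangle,\qquad\|\tau_h(\xi)\|_p\le Cp|h|.$$
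Taking $u$ linear shows that $\mathbb E\tau_h=h$. Linearity of $\tau_h$ in $h$ will not be needed.

Put $W_h=n^{-1/2}\sum_i\{g_i^2\tau_h(\xi_i)-h\}$. Integrating by parts in each $\xi_i$ gives
$$\mathbb E\big[s^{-1/2}\langle h,S\rangle u(\sqrt sS)-\langle h,\nabla u(\sqrt sS)\rangle\big]=n^{-1/2}\,\mathbb E\langle W_h,\nabla u(\sqrt sS)\rangle.\tag{S.11}$$
Let $h$ range over at most $e^{2^{l+1}}$ vectors, with $l\le l_n$. Applying (Q3) conditionally on $g$ gives
$$\big\|\max_h|W_h|\big\|_2\le C\max|h|\,(2^{l/2}+2^ln^{-1/2}\log n)\le C2^{l/2}\max|h|.\tag{S.12}$$

*Step 2: interpolation along the chain.* Let $\Gamma(s)=\mathbb P(\sqrt sS+\sigma Z\in P)$, so that $\Gamma(0)=F_n$ and $\Gamma(1)=\mathbb E\widetilde F_n$. By (S.3) on $\{\chi>0\}$, $|\Gamma(1)-\Gamma(1-n^{-2})|\le Cn^{-1}\log n$. It remains to treat $\sigma\ge1/n$. There (S.9) and (S.10) give $\mathbb Ef\le C+C/(n\sigma)\le C$. Here and below, functions are evaluated at $\sqrt sS$.

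The heat equation gives
$$\Gamma'(s)=-\frac12\sum_{\theta\in T_n}\mathbb E\big[s^{-1/2}\langle\theta,S\rangle f_\theta-\langle\theta,\nabla f_\theta\rangle\big].\tag{S.13}$$
Insert $\theta=\sum_{l\le l_n}h_l(\theta)$ in the two inner products. Let $f_{l,h}$ be the sum of the $f_\theta$ with $h_l(\theta)=h$. By (S.11),
$$\Gamma'(s)=-\frac1{2\sqrt n}\sum_{l\le l_n}\sum_h\mathbb E\langle W_h,\nabla f_{l,h}\rangle.$$
By (S.9) and Jensen's inequality with weights $f_{l,h}/f$,
$$\sum_h|\nabla f_{l,h}|\le C\sigma^{-1}f\,[2^{l+1}+\log\{C/(\sigma f)\}]^{1/2}\le C2^{l/2}\sigma^{-5/4}f^{3/4}.$$
Since $\mathbb Ef^{3/2}\le C\sigma^{-1/2}$, the Cauchy-Schwarz inequality and (S.12) yield
$$|\Gamma'(s)|\le Cn^{-1/2}(1-s)^{-3/4}\sum_{l\le l_n}2^l\rho_l.\tag{S.14}$$
Integration proves the second claim.

*Step 3: removing the leading term when $a<1$.* In (S.13) insert instead
$$\theta=\sum_{k\le L}\theta_ke_k+\sum_{l\le l_n}\Pi_L^\perp h_l(\theta).$$
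The second part obeys (S.14) with $\min(\rho_l,\epsilon_L)$ in place of $\rho_l$, and $\sum_l2^l\min(\rho_l,\epsilon_L)\to0$ as $L\to\infty$. The first part contributes
$$\frac1{2\sqrt n}\sum_{k\le L}\mathbb E\langle W_{e_k},\nabla\partial_kU\rangle.$$
Each expectation is at most $C\sigma^{-3/2}$ in absolute value, by (S.9). By dominated convergence, it suffices to show that it tends to zero for fixed $k$ and $s$.

One has $\nabla^2U(y)=\sigma^{-2}\mathbb E[1\{y+\sigma Z\in P\}(ZZ^\top-I)]$. Replace $P$ by $\{z:M(\Pi_{L'}z)\le Q\}$. By (S.2), (S.3) and Lemma S.3, the resulting change in the expectation vanishes as $n\to\infty$ and then $L'\to\infty$.

After the replacement, $\nabla\partial_kU$ is a fixed function $v$ of $L'$ coordinates with bounded derivatives. The expectation equals
$$\sqrt n\,\mathbb E\langle g_1^2\tau_{e_k}(\xi_1)-e_k,\ v(\sqrt sS)\rangle.$$
Expand $v$ in the summand $n^{-1/2}g_1\xi_1$ of $S$. The constant term vanishes by centering, and the linear term vanishes because it is odd in $g_1$. The remainder contributes $O(n^{-1/2})$. ∎

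**Lemma S.6.** *In case (ii), $\widetilde F_n-F_n=n^{-1}\sum_i\psi(\xi_i)+o_p(n^{-1/2})$.*

*Proof.* By Lemma S.3, (S.6) holds with probability arbitrarily close to one if its constant and $n$ are large. Work on that event. Gaussian interpolation, conditional on the data, gives
$$\widetilde F_n-F_n=\frac12\int_0^1\sum_{k,l}H^s_{kl}\Delta_{kl}\,ds,\qquad H^s=\mathbb E_*\nabla^2U(\sqrt sS).$$
By (S.9) and (S.10), row $k$ of the symmetric matrix $H^s$ has norm at most $Cc_k\sigma^{-3/2}$. Hence the terms with $\max(k,l)>L$ contribute at most
$$C\sum_{k>L}c_k\Big(\sum_{l\le k}\Delta_{kl}^2\Big)^{1/2}.$$
This has mean at most $Cn^{-1/2}\sum_{k>L}c_k\sqrt k$.

For fixed $k,l,s$, Lemma S.3 and (S.3) give
$$H^s_{kl}\to_p\sigma^{-2}\,\mathbb E\big[1\{M(\sqrt sZ'+\sigma Z)\le Q\}(Z_kZ_l-\delta_{kl})\big]=H_{kl},$$
where $Z'$ is an independent copy of $Z$. Taking $s=0$ shows that row $k$ of $H$ has norm at most $Cc_k$. Thus $\sum|H_{kl}|\le C\sum c_k\sqrt k<\infty$, and the series for $\psi$ converges in $L^2$. Dominated convergence in $s$ finishes the proof. ∎

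### S.7 Proofs of Theorems 1-3 and Corollary 1

Put $\Psi_n(b)=\mathbb P_*\{\langle\theta,S^\circ\rangle\le b(\theta)\text{ for all }\theta\}$ and $\widetilde F=\mathbb P_*\{M(S)\le Q\}$. Then $\widehat F(t)=\Psi_n(t\widehat\sigma)$. Also $S=S^\circ+\zeta_0\bar\xi$, where $\zeta_0=n^{-1/2}\sum g_i$ is conditionally independent of $S^\circ$. Therefore
$$\widetilde F=\int\Psi_n(Q-z\langle\cdot,\bar\xi\rangle)\varphi(z)\,dz.\tag{S.15}$$

**Proof of Theorem 1.** By (S.3) and Lemma S.3(b), both $\widetilde F-\widetilde F_n$ and $F_n-F(Q)$ are $o_p(n^{-1/2})$. In case (iii) the same bounds give
$$\mathbb E\widetilde F_n=\mathbb EF(Q\sqrt n/|g|)+o(n^{-1/2})=F(Q)+o(n^{-1/2}).$$
The last step holds because $F$ is Lipschitz and differentiable at $Q$, while $\sqrt n(\sqrt n/|g|-1)$ is bounded in $L^2$ for large $n$ and has mean tending to zero. Together with Lemmas S.4-S.6, this gives in all three cases
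$$\widetilde F=1-\alpha+n^{-1}\sum_i\psi(\xi_i)+o_p(n^{-1/2}).$$

Lemma S.3, (S.3) and the convergence of each finite block of the sample covariance give $\Psi_n(b)\to_p\Psi(b)$. So Lemma S.2 applies. Use it in (S.15), with domination supplied by Lemma S.1(a). The linear term integrates to zero, and hence $\Psi_n(Q)=\widetilde F+o_p(n^{-1/2})$.

Since $\widehat\sigma=1+V_n/(2\sqrt n)+O_p(1/n)$ uniformly, Lemma S.2 gives, for any tight real sequence $z_n$,
$$\sqrt n\{\widehat F(Q+z_n/\sqrt n)-(1-\alpha)\}=F'(Q)\Big\{z_n-n^{-1/2}\sum_i\ell(\xi_i)\Big\}+o_p(1).\tag{S.16}$$
Take $z_n=n^{-1/2}\sum\ell(\xi_i)\pm\epsilon$ and use the monotonicity of $\widehat F$. This proves the expansion. The variance is finite because $\psi\in L^2$ and $\sup_T\mathbb E\langle\theta,\xi\rangle^4<\infty$. The last assertion follows from $\widehat G(x,x)=G(x,x)\widehat\sigma^2(\theta_x)$. ∎

**Proof of Theorem 2.** Under $(1+tu)d\mathbb P$, the covariance of $\xi$ is $I+E_t$, where
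$$E_t=tA-t^2\beta\beta^\top,\qquad A_{kl}=\mathbb E(u\xi_k\xi_l),\qquad\beta=\mathbb E(u\xi)\in\ell_2.$$
Let $\Psi_t$ be the analogue of $\Psi$ for this covariance. The claim is that
$$\Psi_t(b)\to\Psi(b)\ \text{for every }b,\qquad\Psi_t(Q)=1-\alpha+t\,\mathbb E(u\psi)+o(t).\tag{S.17}$$

In cases (i) and (iii), the bound $\mathrm{Var}(\xi^\top A'\xi)\le C\|A'\|^2$ and duality show that $A$ is Hilbert-Schmidt. The likelihood ratio of $N(0,I+E_t)$ to $N(0,I)$ is then
$$1+\tfrac12\sum_{k,l}(E_t)_{kl}(Z_kZ_l-\delta_{kl})+O(t^2)\quad\text{in }L^2,$$
which gives (S.17). In case (ii), the entries of $E_t$ are uniformly $O(t)$. The proof of Lemma S.6, with $S\sim N(0,I+E_t)$ and $\Delta=E_t$, then gives (S.17).

The standard deviation of $\langle\theta,\xi\rangle$ becomes $1+\frac t2\mathbb E(u\langle\theta,\xi\rangle^2)+O(t^2)$, uniformly in $\theta$. Lemma S.2 and monotonicity now yield $Q_t=Q+t\mathbb E(u\ell)+o(t)$. Bounded centered functions are dense among centered square-integrable ones. Regularity and efficiency therefore follow from Theorem 1 and Lemma 25.23 of van der Vaart (1998). ∎

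**Proof of Theorem 3.** All bounds here are uniform over $\mathcal P(a,K)$, and $Q\le C$. Lemma S.1(a), Lemma S.3(c) and (S.15) give $\widehat F(Q)-\widetilde F=O_p(n^{-1/2})$. By (S.3) and Lemma S.3(b),
$$|\widetilde F-\widetilde F_n|+|F_n-F(Q)|=O_p(n^{1/2-1/a}\log^{3/2}n).$$
Lemmas S.4 and S.5 bound $\widetilde F_n-F_n$ by the same order. Hence $\widehat F(Q)-(1-\alpha)$ has that order as well. The field in (2.1), divided by $\widehat\sigma$, has unit variance. So (Q1) gives
$$|\widehat Q-Q|\le|\Phi^{-1}\{\widehat F(Q)\}-\Phi^{-1}(1-\alpha)|,$$
and the theorem follows. ∎

**Proof of Corollary 1.** Write the standardized field in (2.1) as $\langle v_x,g\rangle$ with unit vectors $v_x\in\mathbb R^n$. The Hölder condition gives $|v_x-v_{x'}|\le O_p(1)|x-x'|^\mu$. By Dudley's bound, passing to the grid changes the field by $O_p(n^{-1}\log^{1/2}n)$ in expected supremum.

Reconstruction changes each $v_x$ by $o_p(n^{-1/2}/\log n)$. It therefore changes the field on the grid by $o_p\{(n\log n)^{-1/2}\}$ in expected maximum. By (S.3), (S.16) also holds for the computable distribution function.

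That function, evaluated at $\widehat Q_B$, is a uniform order statistic $U_B$ independent of the data, and $\sqrt n(U_B-1+\alpha)\to_dN\{0,\kappa\alpha(1-\alpha)\}$. Apply (S.16) with
$$z_n=n^{-1/2}\sum_i\ell(\xi_i)+\frac{\sqrt n(U_B-1+\alpha)}{F'(Q)}\pm\epsilon.$$
Monotonicity gives the result. ∎

### S.8 Proof of Theorem 4

The proof uses a sparse mixture prior, in the manner of Ingster and Suslina (2003). Let $p=\lceil e^{7n}\rceil$ and $\varepsilon=n^{-1/a}$. Let $\mu_1$ be uniform on $[-6,6]$, and let $\mu_0=\frac78\mathrm{Unif}[-1,1]+\frac18\mu_1$. Their variances are $12$ and $43/24<2$, and $d\mu_1/d\mu_0\le8$.

Let $Y_0\sim N(0,1)$ and $Y_1,\ldots,Y_p$ be independent, with each $Y_j$, $j\ge1$, having law $\mu_0$ or $\mu_1$. Let $\eta$ depend only on the first coordinate of $x$ and interpolate linearly the values $Y_0+\varepsilon Y_j$ at $p$ equally spaced points spanning $[0,1]$.

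*These laws lie in $\mathcal P(a,K_0)$.* The densities of $\mu_0$ and $\mu_1$ are bounded above and below on $[-6,6]$. So (A2) and (A3) hold with an absolute constant, by (Q2) and independence. The curve $x\mapsto\theta_x$ has diameter at most $C\varepsilon$ and length at most $Cp\varepsilon$. Thus $N(\eps\!ilon)\le2$ for $\epsilon\ge C\varepsilon$, and $N(\epsilon)\le Cp\varepsilon/\epsilon$ otherwise. Since $\log p\le8\varepsilon^{-a}$, (A1) holds.

*The quantiles are separated.* Let $s_j^2=\mathrm{Var}\,Y_j$, $M_\pm=\max_{j\ge1}(\pm s_jZ_j)$ and $w=\mathbb EM_\pm$. Before standardization, the Gaussian supremum is $Z_0+\varepsilon M_+$ in the one-sided case, and $\max(Z_0+\varepsilon M_+,-Z_0+\varepsilon M_-)$ in the two-sided case.

By (Q1), $|M_\pm-w|\le C\log^{1/2}n$ with probability at least $1-1/n$. Standardization multiplies a positive quantile by $1+O(\varepsilon^2)$. Therefore
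$$Q=q_0+\varepsilon w+O(\varepsilon\log^{1/2}n),$$
where $q_0$ is the corresponding quantile of $Z_0$ or $|Z_0|$.

Under the null law, every $Y_j$ with $j\ge1$ has law $\mu_0$, so $w\le2\sqrt{\log p}$. Under the prior, each index independently receives $\mu_1$ with probability $p^{-2/3}$. With prior probability tending to one, at least $p^{1/3}/2$ indices do so, and then $w\ge(1-o(1))\sqrt{8\log p}$. Since $(\sqrt8-2)\sqrt7>2$, the two quantiles then differ by more than $2n^{1/2-1/a}$ for large $n$.

*The hypotheses are indistinguishable.* Reveal all the variables $Y_j$ for all $n$ subjects, which can only help the estimator. For each $j\ge1$, the $n$ values have law $\mu_0^{\otimes n}$ under the null. Under the prior mixture they have law $(1-p^{-2/3})\mu_0^{\otimes n}+p^{-2/3}\mu_1^{\otimes n}$, independently over $j$. The chi-square divergence is at most
$$(1+p^{-4/3}8^n)^p-1\to0,$$
because $e^{7/3}>8$. Hence the two error probabilities of any test sum to at least $1-o(1)$. Applying this to the test that compares $\check Q$ with the null quantile plus $n^{1/2-1/a}$ proves the theorem. ∎

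## References

Beran, R. (1982). Estimated sampling distributions: the bootstrap and competitors. *Ann. Statist.* **10** 212–225.

Bobkov, S. G., and Houdré, C. (1997). Isoperimetric constants for product probability measures. *Ann. Probab.* **25** 184–205.

Cao, G., Yang, L., and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. *J. Nonparametr. Stat.* **24** 359–377.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* **162** 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Courtade, T. A., Fathi, M., and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. Henri Poincaré Probab. Stat.* **55** 777–790.

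Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* **21** 1735–1765.

Dette, H., Kokot, K., and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* **48** 1168–1192.

Fang, X., Koike, Y., Liu, S.-H., and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Hu, Q., and Yang, L. (to appear). Statistical inference for functional data over multi-dimensional domain. *Statist. Sinica*, doi:10.5705/ss.202024.0344.

Ingster, Y. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.* **23** 765–843.

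Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lopes, M. E., Lin, Z., and Müller, H.-G. (2020). Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay with application to functional and multinomial data. *Ann. Statist.* **48** 1214–1229.

Lopes, M. E., and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* **1807** 169–187.

Pinelis, I. F., and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* **30** 143–148.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

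Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, L. (2025a). Strict monotonicity of stochastic process extreme distributions. *Statist. Probab. Lett.* **217** 110292.

Yang, L. (2025b). Continuity of Gaussian extreme distributions. *Statist. Probab. Lett.* **215** 110274.

Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. *Ann. Math. Statist.* **39** 261–262.
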